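# Bandit Learning with Arbitrary Function Classes: Heteroscedastic Noise Reduces to Homoscedastic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which an adaptive environment fixes a noise level $\sigma_t$ in each round and discloses it only after the agent has acted. We determine the optimal regret for every reward class in terms of its ordinary minimax regret $G(k,s)$ over $k$ rounds at a constant noise level $s$. The answer is

$$B_T=\max_{k\le T}G(k,\sigma_{(k)}),$$

where $\sigma_{(k)}$ is the $k$-th largest noise level. No algorithm can guarantee less, even if it knows the variances in advance. One algorithm, with no such knowledge, has regret $O((1+B_T)\log T+\log N)$ for a class of size $N$, and a covering number can replace $N$. The additive term is necessary up to a logarithmic factor, and it disappears when the decision set is fixed. No eluder dimension or confidence set is involved. The main idea is that arbitrary variances can be forecast well enough to decide which homoscedastic learner should act. When the variance also depends on the current action, we show that seeing it afterwards is nearly as good as seeing the whole variance function beforehand, at the cost of a union bound over the class.

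## 1 Introduction

The noise in a bandit problem is rarely uniform over time, and an agent should learn faster when it is small. For linear rewards this is achieved by weighted regression (Kirschner & Krause, 2018; Zhou et al., 2021). For nonlinear rewards, Zhao et al. (2022) introduced *multi-level learning*. They sort the observations by variance, build one confidence set for each level, and act optimistically with respect to all the sets. Their paper ends by asking for the optimal regret of heteroscedastic bandits with a general reward class.

Later work sharpened their bound (Pacchiano, 2024; Jia et al., 2024; Ye et al., 2025). These results describe the class by its eluder dimension $\dim_E$ and the noise by its total variance $J=\sum_t\sigma_t^2$. Both summaries can be far from tight. Many easy classes have an enormous eluder dimension, and one very noisy round can make $J$ arbitrarily large.

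We ask instead whether heteroscedasticity creates any difficulty that constant noise does not. If $\sigma_t$ were announced before each round, the agent could hand the round to a homoscedastic learner tuned to that level. But $\sigma_t$ arrives after the action, so the agent must choose a learner without knowing which one is appropriate. Optimism avoids this choice because confidence sets can be intersected. There is no such operation for general algorithms.

We show that the choice can be made anyway. Our contributions are as follows.

- **Optimal regret for every class and every variance profile.** We give a black-box reduction with regret $O((1+B_T)\log T+\log N)$, and $O((1+B_T)\log^2T)$ for a fixed decision set. The quantity $B_T$ is also a lower bound.
- **The cost of late disclosure.** The worst-case excess over the homoscedastic benchmark is $\min\{\log N,\sqrt{B_TT}\}$, up to logarithmic factors. In particular, disclosing $\sigma_t$ after the action rather than before can raise the regret from $\mathrm{polylog}(T)$ to $\sqrt T$.
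- **A new explicit rate.** With $A$ actions per round we obtain $\widetilde O(\sqrt{AJ\log N}+\dim_E\log N)$. Jia et al. (2024) proved this for variances announced in advance, and for variances disclosed afterwards only when $\sigma_t\in\{0,1\}$.
- **Action-dependent variances.** Any guarantee that holds with probability $1-\mathrm{poly}(\delta)/N$ for a known variance function carries over to an agent that sees only the variance of the action it has played. In this model no bound with an additive $\log N$ is possible.

**Table 1.** Regret bounds, up to logarithmic factors. The first two rows also allow $\sigma_t$ to depend on the current action, which we treat in Section 6. $R$ is a uniform sub-Gaussian parameter.

| Class | $\sigma_t$ seen | Regret | Source |
|---|---|---|---|
| Bounded $\dim_E$ | after | $\sqrt{\dim_E(J+RT)\log N}$ | Zhao et al. (2022) |
| Bounded $\dim_E$ | after | $\sqrt{\dim_EJ\log N}+\dim_E\log N$ | Ye et al. (2025) |
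| $A$ actions | before | $\sqrt{AJ\log N}+\dim_E\log N$ | Jia et al. (2024) |
| $A$ actions | after | $\sqrt{AJ\log N}+\dim_E\log N$ | Corollary 5.4 |
| Any, fixed decision set | after | $1+B_T$ | Theorem 4.1 |
| Any | after | $B_T+\log N$ | Theorem 5.1 |
| Any (lower bound) | in advance | $B_T$ | Theorem 5.2 |

**Notation.** We write $[n]=\{1,\dots,n\}$. The $\alpha$-covering number of $\mathcal F$ in the sup-norm is $N_\alpha$. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors other than $\log N$. Throughout, $T\ge2$.

## 2 Related work

**Learning with heteroscedastic noise.** Kirschner & Krause (2018) let the noise level be a function of the action. Zhou et al. (2021) and Zhao et al. (2022) let it be arbitrary and observed with the reward. Zhao et al. (2023) handle unobserved variances for linear rewards. Still in the linear case, He & Gu (2025) prove lower bounds for arbitrary variance sequences, and Zhao et al. (2026) improve on the total variance for simple regret with a fixed action set.

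**Bandits with general function classes.** The eluder dimension is due to Russo & Van Roy (2013). Foster & Rakhlin (2020) avoid it when there are few actions. Jia et al. (2024) distinguish a weak adversary, which fixes the variance before the action, from a strong one, which does not. Their lower bounds concern the worst class of a given eluder dimension. Our Theorems 5.1 and 5.2 apply to each class separately.

**Forecasting against tests.** Randomized forecasts can pass statistical tests on arbitrary sequences (Foster & Vohra, 1998; Sandroni, 2003; Vovk et al., 2005). Our forecaster is a multiplicative variant of the multivalid predictors of Gupta et al. (2022) and Bastani et al. (2022), who also randomize between two adjacent values. The new ingredient is the choice of tests, which turns such forecasts into a reduction between bandit problems. Our hard instances hide the name of the best action in the rewards of other actions, a device familiar from Amin et al. (2011).

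## 3 Multi-level learning with forecasts

### 3.1 Preliminaries

**Bandit model.** The agent knows a class $\mathcal F$ of functions $\mathcal A\to[0,1]$ that contains the reward function $f^*$. It also knows a family $\mathfrak D$ of possible decision sets. Taking $\mathfrak D=\{\mathcal A\}$ gives a fixed decision set, and taking sets of the form $\{x\}\times[A]$ gives contextual bandits.

Noise levels lie in a known finite set $\Sigma\subset[0,\infty)$ containing $0$. Its size never enters our bounds. For each $s\in\Sigma$, let $\mathcal P(s)$ be a set of reward distributions that includes one of every possible mean. We require only that

$$\mathcal P(s)\subseteq\mathcal P(s')\quad\text{for } s\le s'.$$

In the *variance model*, $\mathcal P(s)$ consists of the distributions with variance at most $s^2$. One may further require that rewards lie in $[0,1]$, or that the noise be $s$-sub-Gaussian or $R$-sub-Gaussian.

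**Assumption 3.1.** In round $t$, the environment, knowing $f^*$ and the past, chooses $\mathcal D_t\in\mathfrak D$, a level $\sigma_t\in\Sigma$, and for each $a\in\mathcal D_t$ a distribution in $\mathcal P(\sigma_t)$ with mean $f^*(a)$. The agent sees $\mathcal D_t$ and chooses $a_t\in\mathcal D_t$. It then sees $\sigma_t$ and a reward $r_t$ drawn from the distribution of $a_t$.

The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big[\sup_{a\in\mathcal D_t}f^*(a)-f^*(a_t)\Big].$$
Any randomized algorithm can be described by a map from its observed history and $\mathcal D_t$ to a distribution on $\mathcal D_t$. We call this distribution its *proposal*. All maps are assumed measurable.

**Definition 3.2 (Homoscedastic benchmark).** Let $G(k,s)$ be the minimax expected regret over $k$ rounds when $\sigma_t=s$ in every round. With $\sigma_{(1)}\ge\dots\ge\sigma_{(T)}$ the sorted noise levels, define
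$$B_T=\max_{k\in[T]}G(k,\sigma_{(k)}),\qquad B(J)=\max\{G(k,s):k\in[T],\ s\in\Sigma,\ ks^2\le J\}.$$

The function $G$ is nondecreasing in both arguments, and $G(k,s)\le k$. If $\sum_t\sigma_t^2\le J$, then $k\sigma_{(k)}^2\le J$ for every $k$, so $B_T\le B(J)$.

### 3.2 The framework

**The obstacle.** Suppose that we keep one learner per level and guess which of them should act. If the guess is too low, the reward is noisier than that learner tolerates, and it must be discarded. The learner may then repeat a costly action indefinitely. If the guess is too high, the reward is usable, but we pay the regret rate of a harder problem.

**The idea.** If $\sigma_t$ were drawn from a known distribution, its median would be a good guess. At least half of the rewards would be usable, so discarded rounds would cost no more than usable ones. At least half of the rounds would be as noisy as guessed, which would justify the higher rate. We need only these two consequences, and they can be enforced on an arbitrary sequence. The first involves the unknown $f^*$, so we enforce it for every function in the class.

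Let the levels be $0,\dots,L$, and let $l_t$ be the true level in round $t$. Before predicting it, the forecaster receives *tests* $g_{t,1},\dots,g_{t,N}$ and a *price* $c_t$. All of these are functions from levels to $[0,1]$.

**Algorithm 1 (Level forecaster).** Start with $u=1$ and $w_1=\dots=w_N=1/N$. In round $t$:

1. Set $D(l)=\sum_iw_ig_{t,i}(l)-u\,c_t(l)$.
2. If $D(0)\le0$, output $\hat l_t=0$. Otherwise, if $D(L)>0$, output $\hat l_t=L$. Otherwise find $l$ with $D(l)>0\ge D(l+1)$, and draw $\hat l_t\in\{l,l+1\}$ so that $\mathbb E D(\hat l_t)=0$.
3. Observe $l_t$. Multiply each $w_i$ by $1+g_{t,i}(\hat l_t)/2$ if $\hat l_t<l_t$, and by $1-g_{t,i}(\hat l_t)/2$ otherwise.
4. Multiply $u$ by $1+c_t(\hat l_t)/2$ if $\hat l_t>l_t$, and by $1-c_t(\hat l_t)/2$ otherwise.

**Lemma 3.3.** Suppose that each $l_t$ is fixed before $\hat l_t$ is drawn. Let $W$ be the final value of $u+\sum_iw_i$. Then $\mathbb EW\le2$, and for every $i$,
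$$\sum_{t:\hat l_t<l_t}g_{t,i}(\hat l_t)\le2\sum_{t:\hat l_t\ge l_t}g_{t,i}(\hat l_t)+\tfrac52\log(NW),\tag{3.1}$$
$$\sum_{t:\hat l_t>l_t}c_t(\hat l_t)\le2\sum_{t:\hat l_t\le l_t}c_t(\hat l_t)+\tfrac52\log W.\tag{3.2}$$

We define the levels by the regret they cause rather than by rounding $\sigma_t$. This way no regularity of $G$ in $s$ is needed. Put $L=\lceil\log_2T\rceil$ and $n_l=2^{L-l}$.

**Algorithm 2 (Multi-level learning with forecasts).** Run phases $\beta=1,2,4,\dots$, using one instance of Algorithm 1 throughout. At the start of phase $\beta$, set
$$s_l=\max\{s\in\Sigma:G(n_l,s)\le\beta\},\qquad l=0,\dots,L.$$
Give level $l$ a fresh learner whose expected regret over $n_l$ rounds at noise level $s_l$ is at most $2\beta$. If the set above is empty, put $s_l=-\infty$ and use any learner. In round $t$:

1. Observe $\mathcal D_t$ and obtain the proposal $p_{t,l}$ of each learner.
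2. Obtain $\hat l_t$ from Algorithm 1 with the price $c_t(l)=\min\{1,\beta/n_l\}$. Play $a_t\sim p_{t,\hat l_t}$.
3. Observe $r_t$ and $\sigma_t$. Report $l_t=\min\{l:\sigma_t\le s_l\}$ to Algorithm 1.
4. If $\hat l_t\ge l_t$, the round is *accepted*, and learner $\hat l_t$ receives $(\mathcal D_t,a_t,r_t)$. Otherwise it is *rejected*, and no learner changes. The learner at level $l$ is restarted whenever it has received $n_l$ rounds.
5. End the phase if, for some $l\ge1$, it contains $2n_l$ rounds with $l_t\ge l$.

Since $G(1,s)\le1$, we have $s_0\le\dots\le s_L=\max\Sigma$. Hence $l_t$ is well defined, and a round is accepted exactly when $\sigma_t\le s_{\hat l_t}$. For a function $f$, write
$$\rho_{t,f}(l)=\sup_{a\in\mathcal D_t}f(a)-\mathbb E_{a\sim p_{t,l}}f(a),\qquad \rho_t=\rho_{t,f^*}(\hat l_t).$$
Then $\mathbb E\,\mathrm{Regret}(T)=\mathbb E\sum_t\rho_t$.

**Lemma 3.4.** For any choice of tests,
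$$\mathbb E\sum_{t\text{ accepted}}\rho_t\le60(L+1)(1+\mathbb EB_T).$$

It remains to choose tests that control the rejected rounds.

## 4 Warmup: a fixed decision set

When the decision set is fixed, a learner's proposal stays the same until that learner receives a round. For each level $l$, divide time into *spells*. A spell ends when a round is accepted at level $l$, when the phase ends, or at time $T$.

Use one test for each pair $(l,j)\in\{0,\dots,L\}\times[T]$. This test equals $1$ at level $l$ during the $j$-th spell of that level, and $0$ otherwise. By (3.1), with high probability each spell contains only $O(\log T)$ rejections at its level.

**Theorem 4.1 (Fixed decision set).** Let $\mathfrak D=\{\mathcal A\}$ and let $\mathcal F$ be any class. Under Assumption 3.1, Algorithm 2 with these tests satisfies
$$\mathbb E\,\mathrm{Regret}(T)=O\big((1+\mathbb EB_T)\log^2T\big).$$

**Remark 4.2.** In Algorithm 2 and its analysis, $G$ may be replaced by any upper bound that is monotone in both arguments and at most $k$. The learners are then algorithms that attain this bound. With the tests above, the reduction does not otherwise use $\mathcal F$, and each forecast takes $O(\log T)$ arithmetic operations.

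## 5 General results for bandits with heteroscedastic noise

### 5.1 Upper and lower bounds

With changing decision sets, a rejected proposal may never be made again. We therefore use the regrets themselves as tests. Fix an $\alpha$-cover of $\mathcal F$ by $N_\alpha$ functions with values in $[0,1]$, and take $g_{t,f}=\rho_{t,f}$ for each $f$ in the cover.

**Theorem 5.1 (Upper bound).** For any $\mathcal F$, $\mathfrak D$ and $\alpha\ge0$, under Assumption 3.1, Algorithm 2 with these tests satisfies
$$\mathbb E\,\mathrm{Regret}(T)\le180(L+1)(1+\mathbb EB_T)+\tfrac52\log(2N_\alpha)+4\alpha T.$$
A variant that uses no cover satisfies $\mathbb E\,\mathrm{Regret}(T)=O\big(\sqrt{(1+\mathbb EB_T)T}\big)$.

Call a decision set *blank* if all functions in $\mathcal F$ agree on it. For linear rewards, $\{0\}$ is blank. Adding a blank set to $\mathfrak D$ does not change $G$.

**Theorem 5.2 (Lower bound).** Fix any $\mathcal F$ and any sequence $\sigma_1,\dots,\sigma_T$. Suppose that $\mathfrak D$ contains a blank set, or that the sequence is nonincreasing. Then every algorithm, even one that knows the sequence, has worst-case expected regret at least $B_T$ on that sequence.

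Thus the characterization holds for each individual sequence when a blank set exists. In every case it holds for each multiset of variances in its worst order.

**Corollary 5.3 (Total variance).** Let $|\mathcal F|=N$, and let $M(J)$ be the minimax expected regret over environments with $\sum_t\sigma_t^2\le J$. Then
$$B(J)\le M(J)\le O\Big((1+B(J))\log T+\min\big\{\log N,\sqrt{(1+B(J))T}\big\}\Big).$$
For a fixed decision set and any class, $B(J)\le M(J)\le O((1+B(J))\log^2T)$.

For an explicit rate we use the homoscedastic result of Jia et al. (2024, Section 4.2). Consider contextual bandits with $A$ actions, $|\mathcal F|=N$, and rewards in $[0,1]$ of variance at most $s^2$, where $s\in[1/(Ak),1]$. Their algorithm VarCB gives
$$G(k,s)=\widetilde O\big(s\sqrt{Ak\log N}+\dim_E\log N\big),\tag{5.1}$$
where $\dim_E$ is the eluder dimension at scale $1/k^2$.

**Corollary 5.4.** In this setting, under Assumption 3.1 and with $\dim_E$ taken at scale $1/T^2$,
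$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\Big(\sqrt{A\log N}\;\mathbb E\max_k\sigma_{(k)}\sqrt k+\dim_E\log N\Big).$$
If $\sum_t\sigma_t^2\le J$, this is $\widetilde O(\sqrt{AJ\log N}+\dim_E\log N)$.

**Remark 5.5.** The leading term has $A$ in place of the $\dim_E$ of Zhao et al. (2022) and Ye et al. (2025). For $A\le\dim_E\le\sqrt{AT}$, the bound matches the lower bound $\Omega(\sqrt{AJ}+\dim_E)$ of Jia et al. (2024), up to $\log N$ and logarithmic factors.

### 5.2 The additive term is necessary

**Theorem 5.6.** Consider the variance model with $T\ge8$ and $1/T\in\Sigma$. For every $H\in[T]$ there are $\mathcal F$, $\mathfrak D$ and $J$ such that
$$\log|\mathcal F|=O(H\log T),\qquad B(J)=O(\log^2T+H^2/T),\qquad M(J)\ge H/16.$$

**Remark 5.7.** Given target values $B\in[\log^2T,T]$ and $\log N\ge\log T$, take $H\approx\min\{\log N/\log T,\sqrt{BT}\}$. This shows that both terms of the minimum in Corollary 5.3 are tight up to a factor $\log T$.

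If $\sigma_t$ were announced first, Algorithm 2 could use $\hat l_t=l_t$. Each level would then receive at most $2n_l$ rounds per phase, and the regret would be $O((1+B(J))\log T)$. For $H\approx\sqrt T$, late disclosure therefore raises the regret from $O(\log^3T)$ to $\Omega(\sqrt T)$.

## 6 Action-dependent variances

Now let the environment choose a function $\sigma_t:\mathcal D_t\to\Sigma$, with the reward distribution of action $a$ in $\mathcal P(\sigma_t(a))$. The homoscedastic benchmark no longer governs the regret. Indeed, the lower bound $\Omega(\sqrt{\dim_EJ})$ of Jia et al. (2024) for this case can exceed the rate in Corollary 5.4. We can still compare two ways of observing the variance.

- In the *announced* game, the agent sees the whole function $\sigma_t(\cdot)$ before acting. This corresponds to the known noise function in Kirschner & Krause (2018).
- In the *delayed* game, it sees only $\sigma_t(a_t)$, after acting. This is the protocol of Zhao et al. (2022).

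Fix $J>0$. Stop either game after the first round in which $\sum_t\sigma_t^2(a_t)$ exceeds $J$, or after round $T$ if that comes first. Call an algorithm *$(B,\delta)$-good* if, for every $f^*$ and every environment, its regret in the stopped game is at most $B$ with probability at least $1-\delta$.

In this section $|\mathcal F|=N$ and the decision sets are finite. To avoid measurable selection, rewards take values in a countable set.

**Theorem 6.1.** Let $\delta\in(0,1/4)$. If the announced game has a $(B,\delta^4/N)$-good algorithm, then the delayed game has a $(B',4\delta)$-good algorithm, where
$$B'=\big(15+8\log(1/\delta)\big)B+\tfrac52\log(N/\delta).$$

Regret bounds for finite classes usually depend on $\delta$ through $\log(N/\delta)$. For such bounds, the stronger confidence level changes only constants. The next result shows that it cannot simply be dropped.

**Theorem 6.2.** Consider the variance model with $T\ge44$ and $1/T\in\Sigma$. There are $\mathcal F$, $\mathfrak D$ and $J$ with $\log N=O(\sqrt T\log T)$ such that:

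1. The announced game has an $(O(\sqrt T\log^2T),\,6/T)$-good algorithm.
2. In the delayed game, every algorithm has regret at least $T/4$ with probability at least $1/2$ on some instance.

## 7 Conclusion and future work

When the variance is fixed before the action, heteroscedastic bandits reduce to homoscedastic ones for every function class. The optimal regret is $\max_kG(k,\sigma_{(k)})$, up to a factor $\log T$ and a necessary additive entropy term.

Three limitations remain. The variances must be disclosed eventually. For changing decision sets, the forecaster takes time linear in the size of the cover, and an oracle-efficient version would be valuable. For action-dependent variances, we relate the two observation models but do not compute the value of either.

## References

- K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.
- O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam, A. Roth. Practical adversarial multivalid conformal prediction. *NeurIPS*, 2022.
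- D. J. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- D. P. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.
- J. He, Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020, 2025.
- Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei. How does variance shape the regret in contextual bandits? *NeurIPS*, 2024. arXiv:2410.12713.
- J. Kirschner, A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.
- A. Pacchiano. Second order bounds for contextual bandits with function approximation. arXiv:2409.16197, 2024.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- A. Sandroni. The reproducible properties of correct forecasts. *International Journal of Game Theory*, 2003.
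- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- C. Ye, Y. Jin, A. Agarwal, T. Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486, 2025.
- H. Zhao, D. Zhou, J. He, Q. Gu. Bandit learning with general function classes: Heteroscedastic noise and variance-dependent regret bounds. Preprint, 2022.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*, 2023.
- H. Zhao, T. Jin, W. Wang, V. Y. F. Tan, P. Xu, Q. Gu. Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

## A Proofs from Section 3

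### Proof of Lemma 3.3

In one round, $u+\sum_iw_i$ changes by $D(\hat l_t)/2$ if $\hat l_t<l_t$, and by $-D(\hat l_t)/2$ if $\hat l_t>l_t$. If $\hat l_t=l_t$, it changes by
$$-\tfrac12\Big(\sum_iw_ig_{t,i}(\hat l_t)+u\,c_t(\hat l_t)\Big)\le-\tfrac12|D(\hat l_t)|.$$
So the change is at most $D(\hat l_t)/2$ whenever $\hat l_t\le l_t$, and at most $-D(\hat l_t)/2$ whenever $\hat l_t\ge l_t$.

In the first two cases of step 2, the change is therefore nonpositive. In the third case, the two possible forecasts are adjacent, so either both are at most $l_t$ or both are at least $l_t$. The expected change is then at most $\pm\mathbb ED(\hat l_t)/2=0$. The total weight is thus a supermartingale starting at $2$, and $\mathbb EW\le2$.

For $x\in[0,1]$, concavity of the logarithm gives
$$\log(1+x/2)\ge0.4x,\qquad\log(1-x/2)\ge-0.8x.\tag{A.1}$$
The product of the multipliers of $w_i$ is at most $NW$, and that of $u$ is at most $W$. Taking logarithms and applying (A.1) gives (3.1) and (3.2). ∎

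### Proof of Lemma 3.4

**Step 1: the phases.** Suppose that step 5 ends phase $\beta$ because of level $l$. Then $2n_l=n_{l-1}$ rounds have $\sigma_t>s_{l-1}$. Hence $\sigma_{(n_{l-1})}>s_{l-1}$, and the definition of $s_{l-1}$ gives $B_T\ge G(n_{l-1},\sigma_{(n_{l-1})})>\beta$. Every phase therefore has $\beta=1$ or $\beta<2B_T$, so
$$S:=\sum_{\text{phases}}\beta\le4(1+B_T).\tag{A.2}$$
Moreover, each phase contains at most $2n_l$ rounds with $l_t\ge l$. For $l\ge1$ this follows from step 5, and for $l=0$ from $T\le n_0$.

**Step 2: one run of one learner.** Condition on the past at the moment a learner at level $l$ is started or restarted in phase $\beta$. While it runs, it receives round $t$ exactly when $\hat l_t=l$ and $\sigma_t\le s_l$. This event is determined before $a_t$ is drawn. On this event, $a_t$ is a fresh draw from the learner's proposal, and the reward has mean $f^*(a_t)$ and a distribution in $\mathcal P(s_l)$.

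All other rounds can be simulated by an environment that knows $f^*$, the learner's rule and the learner's history. From the learner's point of view, the rest of the system is therefore a randomized adaptive environment at the constant level $s_l$. If the run is cut short, extend it by arbitrary valid rounds, which can only add regret. So the conditional expectation of $\sum\rho_t$ over the rounds of this run is at most $2\beta$.

**Step 3: all runs.** Suppose that level $l$ receives $M$ rounds in phase $\beta$. If $n_l>\beta$, it starts at most $1+M/n_l$ runs, and each round has price $\beta/n_l$. If $n_l\le\beta$, each round has price $1\ge\rho_t$. Summing over levels and phases,
$$\mathbb E\sum_{t\text{ accepted}}\rho_t\le2(L+1)\mathbb ES+2\,\mathbb E\sum_{t\text{ accepted}}c_t(\hat l_t).\tag{A.3}$$

**Step 4: the prices.** By Step 1, the rounds of phase $\beta$ with $\hat l_t=l\le l_t$ have total price at most $2n_l\cdot\beta/n_l=2\beta$. Together with (3.2), this gives
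$$\sum_{t\text{ accepted}}c_t(\hat l_t)\le3\sum_{t:\hat l_t\le l_t}c_t(\hat l_t)+\tfrac52\log W\le6(L+1)S+\tfrac52\log W.$$
By Jensen's inequality, $\mathbb E\log W\le\log2$. So (A.3) is at most $14(L+1)\mathbb ES+5\log2$, and (A.2) completes the proof. ∎

## B Proofs from Section 4

### Proof of Theorem 4.1

There are $N=(L+1)T$ tests. By Markov's inequality, $\mathbb P(W>T)\le2/T$, so this event contributes at most $2$ to the expected regret.

Suppose that $W\le T$. A spell of level $l$ contains at most one round accepted at that level. By (3.1), it contains at most
$$K=2+\tfrac52\log\big((L+1)T^2\big)=O(\log T)$$
rejected rounds with $\hat l_t=l$. The proposal of level $l$ is constant during the spell, so all its rounds with $\hat l_t=l$ have the same $\rho_t$.

If the spell ends with an acceptance at level $l$, these rejections cost at most $K$ times as much as the accepted round. Each level has at most one other spell per phase, which costs at most $K$. There are at most $S$ phases, so
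$$\sum_t\rho_t\le(K+1)\sum_{t\text{ accepted}}\rho_t+K(L+1)S.$$
Lemma 3.4 and (A.2) give the claim. ∎

## C Proofs from Section 5

### Proof of Theorem 5.1

Choose $f$ in the cover with $\|f-f^*\|_\infty\le\alpha$. Then $|\rho_{t,f}(\hat l_t)-\rho_t|\le2\alpha$. Applying (3.1) to this test gives
$$\sum_{t\text{ rejected}}\rho_t\le2\sum_{t\text{ accepted}}\rho_t+4\alpha T+\tfrac52\log(N_\alpha W).$$
Add the accepted rounds, take expectations, and apply Lemma 3.4 and $\mathbb E\log W\le\log2$.

For the variant, replace the forecaster by a fixed choice in each phase. In phase $\beta$, always use the level $l$ with the smallest $n_l\ge\sqrt{\beta T}$. Such a level exists, because $\beta$ is a power of two below $2T$ and hence $\beta\le2^L$.

A rejected round has $l_t\ge l+1$, so the phase has at most $2n_{l+1}=n_l\le2\sqrt{\beta T}$ rejections, and none if $l=L$. By Step 2 of the proof of Lemma 3.4, the accepted rounds cost at most $2\beta(1+T/n_l)\le5\sqrt{\beta T}$ in conditional expectation. Sum this geometric series over $\beta\le2(1+B_T)$ and apply Jensen's inequality. ∎

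### Proof of Theorem 5.2

Fix $k$, and let $I$ be a set of $k$ rounds with the largest noise levels. In the nonincreasing case take $I=[k]$.

Given an algorithm for the sequence, we construct one for $k$ rounds at the constant level $\sigma_{(k)}$. Present the $k$ real rounds to the given algorithm at the positions in $I$. This is valid because $\mathcal P(\sigma_{(k)})\subseteq\mathcal P(\sigma_t)$ for $t\in I$. Fill any gaps with the blank decision set, whose rewards can be simulated without knowing $f^*$. When $I=[k]$ there are no gaps.

The constructed algorithm has worst-case expected regret at least $G(k,\sigma_{(k)})$. The other rounds contribute nonnegative regret, so the same bound holds for the given algorithm. ∎

### Proof of Corollaries 5.3 and 5.4

The upper bounds in Corollary 5.3 follow from $B_T\le B(J)$, Theorem 4.1, and the better of the two algorithms in Theorem 5.1 with $\alpha=0$. For the lower bound, apply Theorem 5.2 to $k$ copies of $s$ followed by zeros.

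For Corollary 5.4, substitute (5.1) into Theorem 5.1 with $\alpha=0$. Levels below $1/(Ak)$ are covered by monotonicity. Levels above $1$ are equivalent to level $1$, because rewards lie in $[0,1]$. ∎

### A hidden key

Theorems 5.6 and 6.2 use a common construction. Let
$$\gamma=1/T,\qquad d=\lceil\log_2(4T)\rceil,\qquad n=\lceil16\log T\rceil.$$
A reward function has a *key* $z\in\{0,1\}^d$. Every decision set contains one *guess* for each $y\in\{0,1\}^d$, with mean $\mathbb 1\{y=z\}$. The best mean is therefore always $1$.

There are $T$ decision sets, indexed by $i\in[T]$. Each also contains *probes*, and each probe is labelled by a coordinate $j\in[d]$. A probe is either *dead*, with mean $0$ or $1$, or *live*, with mean
$$\tfrac12+\gamma z_j\xi_i,\qquad\xi_i\in\{\pm1\}.$$
Playing a live probe costs at least $1/4$.

The *masking noise* acts only on live probes. It adds a fresh uniform element of $\{\pm\gamma\}$ when $z_j=0$, and nothing when $z_j=1$. Its variance is at most $\gamma^2$. If $\xi_i$ is a fresh uniform sign, the reward is uniform on $\{\frac12\pm\gamma\}$ whatever the key is. Slightly weaker noise cannot hide the key.

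**Lemma C.1.** Suppose that an agent plays at most $T$ probes, each with variance at most $\gamma^2/16$. It can choose their labels so that, with probability at least $1-5/T$, it recognizes every live probe and recovers $z$ once it has played $dn$ live probes.

*Proof.* Declare a probe live if $|r-\frac12|<\frac14$. Since $\gamma\le1/8$, this is correct whenever the noise is smaller than $1/8$ in absolute value. By Chebyshev's inequality, all declarations are correct except with probability $T\cdot64\gamma^2/16=4/T$. So it suffices to analyse an agent that is told which probes were live.

Process the labels in order, using $n$ live probes for each. A live probe votes for $z_j=1$ if $|r-\frac12|\ge\gamma/2$, and for $z_j=0$ otherwise. A wrong vote requires noise of size at least $\gamma/2$, so it has conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the votes for a label are wrong with probability at most $e^{-n/8}\le T^{-2}$. A union bound over the $d\le T$ labels finishes the proof. ∎

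### Proof of Theorem 5.6

**The class.** A function is specified by a key $z$, a set $U\subseteq[T]$ with $|U|\le2H$, and signs $(\xi_i)_{i\in U}$. Decision set $i$ contains the guesses, one probe for each label, and a *safe* action with mean $1-H/T$. Its probes are live if $i\in U$, and have mean $1$ otherwise. Thus $|\mathcal F|\le2^d(2T+1)^{2H}$. Put $J=2H\gamma^2$.

**The homoscedastic regret.** Let $k\le T$ and $ks^2\le J$. If $s>\gamma/4$, then $k<32H$, and playing the safe action has regret at most $32H^2/T$.

If $s\le\gamma/4$, play probes as in Lemma C.1 until the key is recovered, and then play that guess. Dead probes cost nothing, so the expected regret is at most $dn+5$. Hence $B(J)=O(\log^2T+H^2/T)$.

**The heteroscedastic regret.** Draw the key and the signs uniformly. Put each of $1,\dots,T$ into $U$ independently with probability $H/T$, in order, and stop adding elements once $|U|=2H$. In round $t$, present decision set $t$ with the masking noise and $\sigma_t=\gamma\mathbb 1\{t\in U\}$. Then $\sum_t\sigma_t^2\le J$.

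Each decision set appears only once. So the noise levels and probe rewards carry no information about $z$. Until the key is played, it is uniform among the guesses not yet tried. The probability that it is ever played is at most $T2^{-d}\le1/4$. By Markov's inequality, $U$ reaches size $2H$ with probability at most $1/2$.

Thus, with probability at least $1/4$, neither event has happened before round $t$. Condition on such a past. Then:

- the safe action costs $H/T$;
- a probe is live with probability $H/T$, so it costs at least $H/(4T)$ in expectation;
- a guess costs at least $1/2$ in expectation.

Summing over $t$, the expected regret is at least $T\cdot\frac14\cdot\frac H{4T}=H/16$. ∎

## D Proofs from Section 6

### Proof of Theorem 6.1

We forecast a variance function and show it to the given algorithm as if it had been announced. There is one new difficulty. Acceptance now depends on the action, so the environment can bias the algorithm's random choices. We control this bias with additional tests, built from the algorithm's own failure probability.

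**Step 1: failure probabilities.** Let $\mathsf A$ be the given algorithm, restarted whenever the announced variances of the actions played in its current run add up to more than $J$. Put
$$m=\lfloor5+\tfrac52\log(1/\delta)\rfloor\le\delta^{-2}.$$
A history $h$ of the announced game has *failed for $f$* if one of its first $m$ runs has regret above $B$, measured with $f$. Write $p(a\mid h,\mathcal D,v)$ for the proposal of $\mathsf A$ on decision set $\mathcal D$ with announcement $v:\mathcal D\to\Sigma$.

For histories of length $T$, let $V_f(h)$ be the indicator of failure for $f$. For shorter histories, define by backward induction
$$Q_f(h,\mathcal D,v,a)=\sup_P\ \mathbb E_{r\sim P}V_f\big(h,(\mathcal D,v,a,r)\big),$$
$$V_f(h)=\sup_{\mathcal D,v}\sum_ap(a\mid h,\mathcal D,v)\,Q_f(h,\mathcal D,v,a),\tag{D.1}$$
where $P$ ranges over the distributions in $\mathcal P(v(a))$ with mean $f(a)$.

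Then $V_f(h)$ is the supremum, over environments, of the failure probability starting from $h$. In particular, $V_f(h)=1$ if $h$ has already failed. A union bound over the runs gives $V_f(\varnothing)\le m\delta^4/N$.

**Step 2: the algorithm.** The agent keeps a history $h$ for $\mathsf A$, and weights $u=1$ and $w_f=x_f=1/N$ for $f\in\mathcal F$.

In round $t$ it draws a forecast $v:\mathcal D_t\to\Sigma$ and a tie-breaking rule $\tau:\mathcal D_t\to\{0,1\}$, from a distribution specified in Step 3. It plays $a\sim p(\cdot\mid h,\mathcal D_t,v)$. The round is accepted if $\sigma_t(a)<v(a)$, or if $\sigma_t(a)=v(a)$ and $\tau(a)=1$.

Let $\chi=-1$ if the round is accepted and $\chi=1$ otherwise. Put
$$\Delta_f=\max_{a'\in\mathcal D_t}f(a')-f(a),\qquad c=\min\{1,v(a)^2/J\}.$$
Multiply $w_f$ by $1+\chi\Delta_f/2$, and $u$ by $1-\chi c/2$. If the round is accepted, also multiply $x_f$ by $Q_f(h,\mathcal D_t,v,a)/V_f(h)$, with $0/0=0$, and then append $(\mathcal D_t,v,a,r_t)$ to $h$.

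**Step 3: choosing the forecast.** Consider the finite zero-sum game in which the agent picks $(v,\tau)$ and the environment picks $\sigma_t(\cdot)$. The agent's loss is the expected increase of the total weight $u+\sum_f(w_f+x_f)$.

Against a given distribution of $\sigma_t(\cdot)$, let $v(a)$ be a median of $\sigma_t(a)$. Randomize each $\tau(a)$ so that every action is accepted with probability exactly $1/2$. Then $\chi$ has mean zero given $a$, so the multipliers of $u$ and $w_f$ have mean $1$. By (D.1), the multiplier of $x_f$ has mean at most $\frac12+\frac12=1$.

So the value of this game is at most zero. By von Neumann's minimax theorem, some distribution of $(v,\tau)$ has nonpositive loss against every $\sigma_t(\cdot)$, and the agent uses it. The total weight is then a nonnegative supermartingale starting at $3$. With probability at least $1-3\delta$, its final value satisfies $W\le1/\delta$.

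**Step 4: $\mathsf A$ rarely fails.** Take $f=f^*$. Let $Y$ be the product, over accepted rounds, of
$$V_f(h')/Q_f(h,\mathcal D_t,v,a),$$
where $h'$ is the extended history. Use the factor $1$ if the denominator is zero.

In an accepted round, the reward distribution lies in $\mathcal P(v(a))$ and has mean $f(a)$. So each factor has conditional mean at most $1$, and $\mathbb EY\le1$. By induction over the accepted rounds, almost surely
$$V_f(h)\le V_f(\varnothing)\cdot Nx_f\cdot Y.$$
Indeed, if $Q_f>0$ the two new factors multiply to $V_f(h')/V_f(h)$, and if $Q_f=0$ then $V_f(h')=0$ almost surely.

If the final history has failed and $W\le1/\delta$, it follows that $1\le m\delta^3Y\le\delta Y$. By Markov's inequality, this has probability at most $\delta$.

**Step 5: the regret.** With probability at least $1-4\delta$, we have $W\le1/\delta$ and no failure for $f^*$. Work on this event.

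In a rejected round, $v(a)\le\sigma_t(a)$. The stopping rule therefore gives $\sum_{\text{rejected}}c\le2$. Applying (A.1) to $u$ gives
$$\sum_{\text{accepted}}c\le4+\tfrac52\log(1/\delta).$$
Every completed run contributes at least $1$ to this sum. So there are at most $m$ runs, and the accepted rounds have regret at most $mB$.

Applying (A.1) to $w_{f^*}$ bounds the regret of the rejected rounds by $2mB+\frac52\log(N/\delta)$. The total is at most $3mB+\frac52\log(N/\delta)\le B'$. ∎

### Proof of Theorem 6.2

**The class.** Use the hidden key of Appendix C. Let $H$ be a power of two with $11T\le H^2<44T$, so that $H\le T$. Decision set $i$ contains the guesses and a probe $(i,j,e)$ for every label $j\in[d]$ and every $e\in[H]$. This probe is live if $e=\phi(i)$, and has mean $0$ otherwise.

The maps $\phi:[T]\to[H]$ and $\xi:[T]\to\{\pm1\}$ range over two $H$-wise independent families. For both, take the polynomials of degree below $H$ over a field of size $2^b\in[T,2T)$, and keep the required number of output bits. Then $N\le2^d(2T)^{2H}$. Put $J=H\gamma^2$.

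**The announced game.** Until the key is recovered, proceed as follows. If some action has $\sigma_t(a)>\gamma/4$, play it. This happens at most $16H+1$ times before the game stops. Otherwise play a probe with $e$ uniform and with the label prescribed by Lemma C.1. Such a probe is live with conditional probability $1/H$.

By the Chernoff bound, $2Hdn$ of these probes include at least $dn$ live ones, except with probability $e^{-dn/4}\le1/T$. Once the key is recovered, play it in every round. With probability at least $1-6/T$, the regret is at most
$$16H+1+2Hdn=O(\sqrt T\log^2T).$$

**The delayed game.** Draw $z$, $\phi$ and $\xi$ independently and uniformly. In round $t$, present decision set $t$ with the masking noise. Set $\sigma_t(a)=\gamma$ on live probes and $\sigma_t(a)=0$ elsewhere.

Consider a reference game in which every guess returns $0$ and every live probe returns a fresh uniform element of $\{\frac12\pm\gamma\}$. Since $\xi$ is $H$-wise independent, its values at up to $H$ distinct, adaptively chosen points are independent uniform signs. The two games can therefore be coupled until the agent plays the key or its $H$-th live probe.

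In the reference game, the actions are independent of $z$. So the key is played with probability at most $T2^{-d}\le1/4$.

To count live probes in the reference game, fix the agent's randomness and the reward coins. If a given set $I$ consists of the first $H$ rounds with a live probe, then all actions up to the last round of $I$ are determined by $I$. In that case $\phi$ must take prescribed values on $I$, which has probability $H^{-H}$. So $H$ live probes occur with probability at most
$$\binom TH H^{-H}\le\Big(\frac{\mathrm eT}{H^2}\Big)^H\le\frac14.$$

With probability at least $1/2$, neither event occurs. The game then lasts $T$ rounds, and each round costs at least $1/4$. This holds on average over $f^*$, and hence for some $f^*\in\mathcal F$. ∎
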